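\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Half-Rank Law and Stationary Distribution of Stochastic Gradient Descent\\ in Fully Connected Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stationary distribution of stochastic gradient descent (SGD) describes what a network eventually learns. For networks with a hidden layer, the known exact solutions reduce the dynamics to independent scalars. We remove this restriction for the fully connected two-layer linear network with $n$ whitened inputs and $n$ outputs. We find every stationary distribution of its label-noise diffusion, for arbitrary width, teacher, weight decay and temperature. There is exactly one for each rank up to the number $r_*$ of positive Lyapunov exponents at the origin. Without weight decay, $r_*$ obeys a half-rank law. For a teacher of rank $k\ge1$, it is at least $\lfloor n/2\rfloor$ at every temperature, equals $\lfloor n/2\rfloor$ at high temperature, and equals $\max(k,\lfloor n/2\rfloor)$ at low temperature. The known collapse of a scalar network to zero is the case $n=1$. We then show that in the rank-deficient phases, norm-capped discrete-time SGD with its full minibatch noise and a small step selects these distributions, from every initialization and over infinite time.
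\end{abstract}
\maketitle

\section{Introduction}

A noisy system is usually understood through the distribution in which it settles. For a neural network trained by stochastic gradient descent (SGD), this distribution decides which features survive long training. With learning rate $\eta$, batch size $S$ and per-sample loss $\ell$, the algorithm is commonly modeled by the It\^o equation \cite{LTE}
\begin{equation}\label{eq:sde}
\dd\theta=-\nabla L(\theta)\,\dd t+\sqrt{TC(\theta)}\,\dd W_t .
\end{equation}
Here $L=\E[\ell]$, the matrix $C$ is the covariance of $\nabla\ell$, and $T=\eta/S$ acts as a temperature. Since $C$ is degenerate and depends on $\theta$, there is in general no Gibbs formula for the stationary distribution.

Earlier calculations either expand around a minimum \cite{Mandt}, simplify $C$ \cite{Mori}, or reduce the network to one variable. Ziyin, Li and Ueda \cite{ZLU} showed that gradient noise balances the layers of a model with rescaling symmetry. They used this to solve a linear network with a scalar input and a scalar output. With one hidden layer, the learned slope $v$ has a density that behaves near zero as
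\begin{equation}\label{eq:scalar}
p(v)\sim v^{T_c/2T-3/2},
\end{equation}
and above the critical temperature $T_c$ the network collapses to zero. They left more realistic models as an open direction. For matrix weights, Chen et al.~\cite{Chen} and Corlouer et al.~\cite{Corlouer} obtain one scalar equation per singular mode, by assuming that the student stays aligned with the teacher.

Less is known without alignment. Varre, Sagitova and Flammarion \cite{Varre} proved that label noise makes a determinant of the weights decay and makes eigenvalues repel. Wang and Jacot \cite{WJ} proved one-way jumps to lower rank under weight decay. Ziyin et al.~\cite{TypeII} related the local stability of a saddle to its top Lyapunov exponent. St\'ephanovitch and Stromme \cite{SS} proved that label-noise SGD approximately recovers a low-rank matrix after order $\eta^{-2}$ steps. To our knowledge, neither the stationary distribution of a fully connected network with interacting modes nor its rank has been determined.

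In this work, we determine both for the two-layer linear network. We first solve symmetric matrix factorization with arbitrary data (Section~\ref{sec:mf}). We then classify the stationary distributions of the network and derive the half-rank law (Section~\ref{sec:net}). The answer differs qualitatively from that of the aligned models, in which strong noise removes every mode. Finally, we carry the result over to the discrete algorithm (Section~\ref{sec:sgd}). The proofs are in Appendix~\ref{app}.

\section{Matrix Factorization with Arbitrary Data}\label{sec:mf}

Let a sample be a random symmetric $N\times N$ matrix $Y$ with finite variance. Let the weights be $Z\in\R^{N\times h}$, where $h$ is the width, and let
\begin{equation}
\ell(Z,Y)=\tfrac14\|ZZ^T-Y\|^2+\tfrac\gamma2\|Z\|^2,\qquad\gamma\ge0 .
\end{equation}
Matrix norms are Frobenius norms, and $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$ denote singular values. The choice $Y=xx^T$ gives principal component analysis. Put $Q=ZZ^T$ and $A=\E[Y]-\gamma I$, and write the covariance of $Y$ as $\sum_aB_a\otimes B_a$. With the exact minibatch covariance, Eq.~\eqref{eq:sde} is equivalent to
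\begin{equation}\label{eq:mf}
\dd Z=(A-Q)Z\,\dd t+\sqrt T\sum_aB_aZ\,\dd W^a .
\end{equation}
The matrix $Q$ is a Markov process and determines $Z$ up to a rotation of the hidden layer. By a stationary distribution we always mean that of $Q$.

Linearizing at the origin gives
\begin{equation}\label{eq:g}
\dd g_t=Ag_t\,\dd t+\sqrt T\sum_aB_ag_t\,\dd W^a,\qquad g_0=I .
\end{equation}
We run this flow for all $t\in\R$, so that $g_t$ transports a vector from time $0$ to time $t$. Let $\lambda_1\ge\dots\ge\lambda_N$ be its Lyapunov exponents, and define
\begin{equation}
r_*=\#\{j:\lambda_j>0\}.
\end{equation}
The vectors $v$ for which $g_tv$ decays exponentially as $t\to-\infty$ form a random subspace $E^+$ of dimension $r_*$. If the columns of $\Theta$ are a basis of a subspace $F\subset E^+$, we set
\begin{equation}\label{eq:QF}
Q[F]=\Theta\Big(2\int_{-\infty}^0\Theta^Tg_t^Tg_t\Theta\,\dd t\Big)^{-1}\Theta^T .
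\end{equation}
This matrix has range $F$ and does not depend on the basis.

\begin{theorem}\label{thm:mf}
The following hold for Eq.~\eqref{eq:mf}, for any data and any $T$.
\begin{enumerate}
\item The solution is
\begin{equation}\label{eq:sol}
Q_t=g_tZ_0\Big(I+2\int_0^tZ_0^Tg_s^Tg_sZ_0\,\dd s\Big)^{-1}Z_0^Tg_t^T .
\end{equation}
In particular, the rank is constant in time and $s_j(Q_t)\le e^{2\lambda_jt+o(t)}$ almost surely.
\item Every stationary solution satisfies $\ran Q_0\subset E^+$ and $Q_0=Q[\ran Q_0]$.
\item If $Q_0$ is invertible, $Q_t$ converges in law to $Q[E^+]$. The limit has rank $r_*$ and mean trace $\sum_j\max(\lambda_j,0)$.
\end{enumerate}
\end{theorem}

The mechanism is a Riccati equation. Without noise, it is the classical way to integrate the gradient flow \cite{Fukumizu,BM}. Random Riccati equations also govern the Kalman filter, whose covariance is known to collapse onto the unstable and neutral directions \cite{Bougerol,Kalman}. Theorem~\ref{thm:mf} brings that idea to SGD and is our starting point.

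\paragraph{Example: rectangular factorization.} For a matrix $M$ and factors $U,V$, define
\begin{equation}\label{eq:stack}
\wh M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad Z=\frac1{\sqrt2}\begin{pmatrix}U\\V\end{pmatrix}.
\end{equation}
The standard loss $\frac12\|UV^T-Y'\|^2+\frac18\|U^TU-V^TV\|^2$ leads to Eq.~\eqref{eq:mf} with $Y=\wh{Y'}$. The theorem thus covers it for any shape and any distribution of $Y'$. In the next section there is no such penalty, and the noise balances the layers by itself.

\section{Stationary Distribution of a Fully Connected Network}\label{sec:net}

Let $U,V\in\R^{n\times h}$ and $M=UV^T$. The loss and the data are
\begin{equation}\label{eq:loss}
\ell=\tfrac12|Mx-y|^2+\tfrac\gamma2(\|U\|^2+\|V\|^2),\qquad y=M_*x+\sigma\epsilon ,
\end{equation}
where $x$ and $\epsilon$ are independent, $\E[\epsilon]=0$, and $\E[xx^T]=\E[\epsilon\epsilon^T]=I$. The teacher $M_*$ is any $n\times n$ matrix. We write $k$ for its rank and $s_j^*$ for its singular values. From now on the temperature includes the label variance, so $T=\eta\sigma^2/S>0$.

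The gradient noise has a label part $\sigma\epsilon x^T$ and a residual part $(M_*-M)(xx^T-I)$. Only the first survives as $\eta\to0$ at fixed $T$. In the notation of Eq.~\eqref{eq:stack}, it gives the label-noise diffusion
\begin{equation}\label{eq:net}
\dd Z=(A-\wh M)Z\,\dd t+\sqrt T\,\dd\wh W Z,\qquad A=\wh M_*-\gamma I,
\end{equation}
where $W$ is an $n\times n$ matrix of independent Brownian motions. Section~\ref{sec:sgd} restores both the residual part and the finite step. The symbols $g$, $\lambda_j$ and $r_*$ now refer to Eq.~\eqref{eq:g} with this $A$ and this noise.

\subsection{Balance and the Lyapunov Spectrum}

Let $J=\diag(I_n,-I_n)$ and $D=Z^TJZ=\frac12(U^TU-V^TV)$. Every matrix of the form $\wh M$ anticommutes with $J$, and $(\dd\wh W)^2=nI\,\dd t$. It\^o's lemma therefore gives
\begin{equation}\label{eq:balance}
D_t=e^{-\kappa t}D_0,\qquad\kappa=nT+2\gamma .
\end{equation}
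This is an instance of the law of balance \cite{ZLU,ZWLW}. We call a state balanced if $D=0$. Since $\wh M=Q-JQJ$, we have $\wh MZ=QZ-JZD$. On balanced states, Eq.~\eqref{eq:net} is thus a case of Eq.~\eqref{eq:mf}, and the nonzero eigenvalues of $Q$ are the nonzero singular values of $M$.

It remains to find the signs of the exponents. The key step is to replace the gradient noise by random rotations of the input and output spaces. Let $\Omega=\diag(\Omega_1,\Omega_2)$, where $\Omega_1,\Omega_2$ are antisymmetric with independent Brownian motions above the diagonal. Consider the Stratonovich equation
\begin{equation}\label{eq:rot}
\dd\tilde g=\wh M_*\tilde g\,\dd t+\sqrt T\,\dd\Omega\circ\tilde g .
\end{equation}
This flow preserves $J$, so its exponents have the form $\pm\delta_j$ with $s_1^*\ge\delta_1\ge\dots\ge\delta_n\ge0$.

\begin{theorem}\label{thm:spec}
We have $\lambda_j<0$ for $j>n$, and
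\begin{equation}\label{eq:spec}
\lambda_j=T\Big(\frac n2-j\Big)-\gamma+\delta_j,\qquad1\le j\le n .
\end{equation}
Suppose that $M_*\neq0$. Then $\delta_j>0$ for $j<n$. As $T\to0$, we have $\liminf\delta_k\ge s_k^*$, and $\delta_j=o(T)$ for $k<j\le n$.
\end{theorem}

The first term of Eq.~\eqref{eq:spec} is an equally spaced spectrum, of the type found by Newman \cite{Newman} for isotropic flows. It comes from a competition. Noise within the span of the neurons shrinks their volume, which is the mechanism of stochastic collapse \cite{Chen}. Noise that points out of this span inflates the volume, and an alignment assumption discards this second effect. The theorem shows that a teacher, which breaks the isotropy, can only raise these $n$ exponents and widen the gaps between them.

\subsection{Classification of the Stationary Distributions}

By Theorem~\ref{thm:spec}, the positive exponents are distinct. For $r\le r_*$, let $E^{(r)}\subset E^+$ be the sum of the Oseledets spaces of $\lambda_1,\dots,\lambda_r$. Let $\pi_r$ be the law of $Q[E^{(r)}]$, so that $\pi_0$ is the point mass at zero.

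\begin{theorem}\label{thm:class}
The following hold for Eq.~\eqref{eq:net}.
\begin{enumerate}
\item The stationary distributions are exactly the mixtures of $\pi_0,\pi_1,\dots,\pi_{\min(h,r_*)}$. Under $\pi_r$, the network is balanced and $U$, $V$ and $M$ have rank $r$.
\item If $Z_0$ is balanced of rank $m$, and $r=\min(m,r_*)<n$, then $Q_t$ converges in law to $\pi_r$.
\item If $M_*=0$, then under $\pi_r$ the singular vectors of $M$ are uniformly distributed, and its nonzero singular values have the density
\begin{equation}\label{eq:lag}
p(s_1,\dots,s_r)\propto\prod_is_i^{\,n/2-r-1-\gamma/T}e^{-s_i/T}\prod_{i<j}|s_i-s_j| .
\end{equation}
\end{enumerate}
\end{theorem}

The first two parts measure the loss of ergodicity observed in Ref.~\cite{ZLU}: the network remembers its initial rank, capped at $r_*$, and nothing else. A phase transition occurs whenever an exponent changes sign. The mean nuclear norm of $M$ under $\pi_{r_*}$ serves as an order parameter. By Theorems~\ref{thm:mf} and~\ref{thm:spec},
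\begin{equation}\label{eq:nuc}
\E\sum_js_j(M)=\sum_{j=1}^n\max\Big(T\Big(\frac n2-j\Big)-\gamma+\delta_j,\,0\Big).
\end{equation}
The third part describes training on pure noise. Equation~\eqref{eq:lag} is the Laguerre orthogonal ensemble, which also arises in matrix Dufresne identities and in disordered wires \cite{RV,GT}.

\subsection{The Half-Rank Law}

\begin{theorem}\label{thm:half}
Let $\gamma=0$, and let the teacher have rank $k\ge1$. Then $r_*\ge\lfloor n/2\rfloor$ for every $T>0$, and
\begin{equation}
r_*=\begin{cases}\lfloor n/2\rfloor&\text{if }T>2s_1^*,\\ \max(k,\lfloor n/2\rfloor)&\text{if $T$ is sufficiently small.}\end{cases}
\end{equation}
In both regimes $\lambda_{r_*+1}<0$.
\end{theorem}

For $n=1$, the only relevant exponent is $|M_*|-T/2$. Its zero is the transition of Eq.~\eqref{eq:scalar}, in our normalization of the loss. The total collapse found there is special to one dimension. For $n\ge2$, strong noise removes half of the modes, and no temperature removes more. For $n\ge3$, Eq.~\eqref{eq:nuc} even grows linearly at large $T$.

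The law also has a consequence at low temperature. If $k\ge\lfloor n/2\rfloor$, the stationary rank is exactly that of the teacher, without any explicit regularization. If $k<\lfloor n/2\rfloor$, the noise sustains exactly $\lfloor n/2\rfloor-k$ spurious modes, however small $T$ is. This is a statement about exact rank. It is compatible with approximate recovery \cite{SS}, because these modes can be small.

\section{Discrete-Time SGD}\label{sec:sgd}

A diffusion limit on finite time intervals says little about stationary states, especially when there are several. The error of each step could accumulate and move the algorithm to a different rank. We now exclude this.

Fix $n$, $M_*$, $\gamma$, $T$ and $S$, together with bounded distributions of $x$ and $\epsilon$ as in Eq.~\eqref{eq:loss}. For a learning rate $\eta$, set $\sigma^2=TS/\eta$ and run SGD with independent minibatches. After rescaling the labels, this is the regime of unit label noise and a teacher proportional to the learning rate. It is the regime in which the phase transitions occur when the step is small.

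To keep the chain bounded, we start it in the set $\Tr Q\le\eta^{-2/5}$. If a step leaves this set, we multiply $Z$ by the scalar that returns it to the boundary. The cap lies far above the stationary scale of $Q$, which is of order one. We write $Q_\tau$ for the state after $\tau$ steps.

\begin{theorem}\label{thm:sgd}
Let $m\ge1$, and suppose that $r=\min(m,r_*)<n$. For every $\varepsilon>0$ there is $\eta_0>0$ such that, for all $\eta<\eta_0$, all widths and all initializations $Z_0$ of rank $m$, the following hold almost surely.
\begin{enumerate}
\item As $\tau\to\infty$, every limit point of the empirical distribution of $Q_1,\dots,Q_\tau$ is within Prokhorov distance $\varepsilon$ of $\pi_r$.
\item If $m>r_*$, then
\begin{equation}
\limsup_{\tau\to\infty}\frac1{\eta\tau}\log\prod_{j\le r+1}s_j(Q_\tau)\le2\lambda_{r+1}+\varepsilon .
\end{equation}
\end{enumerate}
\end{theorem}

The initialization need not be balanced, aligned or small, and the limit of infinite time is taken at a fixed learning rate. If $\lambda_{r+1}<0$, the second part shows that all singular values of $U$, $V$ and $M$ beyond the $r$th tend to zero exponentially. The first part shows that the other $r$ survive, and gives their joint distribution.

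\paragraph{Example.} Take an invertible teacher, $\gamma=0$, $T>2s_1^*$ and a small step. A randomly initialized network of width $h\ge n$ can represent the teacher exactly. Nevertheless, SGD almost surely sends $\lceil n/2\rceil$ singular values of $M$ to zero and keeps the other $\lfloor n/2\rfloor$.

\section{Conclusion}

We have found the stationary distributions of a fully connected network whose modes interact, and shown that discrete-time SGD selects them. The single collapse transition of the scalar model becomes a sequence of rank transitions, which stops at half the dimension when there is no weight decay.

Several cases remain open. Our network is linear, has one hidden layer, and has whitened inputs and isotropic label noise of equal dimension. Rectangular shapes and general noise are covered only for the factorization losses of Section~\ref{sec:mf}. In the phase $r=n$, we classify the stationary distributions but do not prove convergence. Finally, the threshold $\eta_0$ in Theorem~\ref{thm:sgd} depends on $T$, so that theorem does not cover the limit $\eta\to0$ at a fixed nonzero signal-to-noise ratio.

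\appendix
\section{Theoretical Considerations}\label{app}

\subsection{Background}

We use the following standard results.

\textbf{(B1) Oseledets' theorem} \cite{Arnold}. For a linear equation such as \eqref{eq:g} or \eqref{eq:rot}, the space almost surely splits into invariant random subspaces, one for each distinct exponent $\lambda$. On each of them, $t^{-1}\log|g_tv|\to\lambda$ as $t\to\pm\infty$. The sum of the spaces with exponents above a given level depends only on the past noise. Volumes in it grow at the sum of those exponents. The top exponent of the exterior power $\wedge^jg_t$ is $\Lambda_j=\lambda_1+\dots+\lambda_j$.

\textbf{(B2) Elliptic diffusions.} Let $b+\frac T2\Delta$ be a smooth elliptic generator on a compact connected manifold. It has transition densities and a unique stationary law $\nu$, whose density is positive. The ergodic theorem holds from every starting point. Suppose that a compact set is asymptotically stable for the vector field $b$ and has a dense basin. Then each of its neighborhoods has $\nu$-measure $1-O(e^{-c/T})$ for some $c>0$. This follows from the estimates of Freidlin and Wentzell \cite[Chs.~4 and 6]{FW}. Leaving the neighborhood takes mean time at least $e^{2c/T}$. Returning takes mean time $e^{o(1/T)}$, since paths of arbitrarily small action lead into the basin.

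\textbf{(B3) The group $O(n,n)=\{\phi:\phi^TJ\phi=J\}$.} Let $G$ be its identity component. The space $\wedge^j\R^{2n}$ is irreducible under $O(n,n)$ for $j\le n$, and under $G$ for $j<n$ \cite{GW}. For a Zariski dense law on $G$ with finite logarithmic moment, the Lyapunov vector lies in the open Weyl chamber \cite[Thm.~10.9]{BQ}. In particular, its first $n-1$ exponents are positive.

\textbf{(B4) Absolute continuity.} A Brownian motion plus the integral of a continuous adapted process has, on $[0,1]$, a law that is absolutely continuous with respect to Wiener measure \cite[Thm.~7.4]{LS}. A diffusion has transition densities if its noise fields, together with their iterated brackets with each other and with the drift, span the tangent space \cite{Hormander}.

\textbf{(B5) Echeverr\'ia's theorem} \cite[Thm.~4.9.17]{EK}. Let $\mathcal L$ generate a nonexplosive diffusion with smooth coefficients. A probability measure $\mu$ is stationary if $\int\mathcal Lf\,\dd\mu=0$ for all smooth $f$ of compact support.

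\subsection{Proof of Theorem~\ref{thm:mf}}

\begin{proof}
(\textbf{Part I: the solution.}) Put $K_t=Z_0^Tg_t^Tg_tZ_0$. The matrix $Z_t=g_tZ_0R_t$ solves Eq.~\eqref{eq:mf} if $\dot R=-RR^TKR$ and $R_0=I$. In that case
\[
(R_tR_t^T)^{-1}=I+2\int_0^tK_s\,\dd s .
\]
So $R$ exists for all time and Eq.~\eqref{eq:sol} holds. The bound on $s_j(Q_t)$ follows from $Q_t\preceq g_tQ_0g_t^T$.

Let $q_t(v)=v^TQ_t^{-1}v$ on $\ran Q_t$, and let $q_t=\infty$ elsewhere. This form determines $Q_t$ through
\begin{equation}\label{eq:dual}
u^TQ_tu=\max_v\,[2u^Tv-q_t(v)].
\end{equation}
With $g_{s,t}=g_sg_t^{-1}$, Eq.~\eqref{eq:sol} between times $s<t$ reads
\begin{equation}\label{eq:form}
q_t(v)=q_s(g_{s,t}v)+2\int_s^t|g_{t',t}v|^2\,\dd t' .
\end{equation}
In particular, the flow preserves the order $\preceq$.

(\textbf{Part II: stationary solutions.}) Consider a solution on all of $\R$ that is jointly stationary with the noise increments. Every stationary distribution gives one. Let $0\ne v\in\ran Q_0$ and $y(s)=q_s(g_sv)$. Let $\alpha_s$ be the smallest positive eigenvalue of $Q_s$. Then
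\[
\dot y=2|g_sv|^2\ge2\alpha_sy .
\]
The time average of $\min(\alpha_s,1)$ has a positive limit by Birkhoff's theorem. Hence $y(s)$ decays exponentially as $s\to-\infty$, and so does $\int_{s-1}^s|g_tv|^2\dd t\le y(s)/2$. By (B1), $v\in E^+$. Letting $s\to-\infty$ in Eq.~\eqref{eq:form} gives
\[
q_0(v)=\Gamma(v):=2\int_{-\infty}^0|g_tv|^2\,\dd t ,
\]
which is statement 2.

(\textbf{Part III: convergence.}) The form $\Gamma$ is defined on $\R^N$ with values in $[0,\infty]$, and is finite on $E^+$. Its time shifts satisfy Eq.~\eqref{eq:form}, so they define a stationary solution. By Part II, $\Gamma$ is finite only on $E^+$. It is therefore the form of $Q[E^+]$.

Start from an invertible $Q_0$ at time $-t$. The state $Q^{(t)}$ at time zero has the law of $Q_t$, and its form is
\[
q^{(t)}(v)=|Q_0^{-1/2}g_{-t}v|^2+\Gamma_t(v),\qquad\Gamma_t(v)=2\int_{-t}^0|g_sv|^2\,\dd s .
\]
For $v\in E^+$, this tends to $\Gamma(v)$. So Eq.~\eqref{eq:dual} gives $\liminf u^TQ^{(t)}u\ge u^TQ[E^+]u$.

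Conversely, the maximizers in Eq.~\eqref{eq:dual} are bounded for $t\ge1$, because $q^{(t)}\ge\Gamma_1$. Take a sequence of times that realizes the upper limit and along which they converge to some $v$. Then $\limsup u^TQ^{(t)}u\le2u^Tv-\Gamma_s(v)$ for every $s$. As $s\to\infty$, the right side tends to at most $u^TQ[E^+]u$. Thus $Q^{(t)}\to Q[E^+]$ almost surely.

Finally, write $Q[E^+]=Z_0Z_0^T$ with $r_*$ columns. Part I gives
\[
\log\det Z_t^TZ_t=\log\det K_t-2\int_0^t\Tr Q_s\,\dd s .
\]
Divide by $t$. The left side tends to zero in probability, by stationarity. The first term on the right tends to $2\Lambda_{r_*}$, by (B1). The ergodic theorem now gives $\E\Tr Q[E^+]=\Lambda_{r_*}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spec}}

The computation of Eq.~\eqref{eq:balance} also gives
\begin{equation}\label{eq:conf}
g_t^TJg_t=e^{-\kappa t}J .
\end{equation}
Call a subspace $F\subset\R^{2n}$ null if $u^TJv=0$ for all $u,v\in F$. A state is balanced exactly when $\ran Q$ is null. Let $\mathcal N_j$ be the manifold of null $j$-planes. Both $g$ and $\tilde g$ act on it.

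For each $F\in\mathcal N_j$ there are orthonormal bases $(a_i)$ and $(b_i)$ of $\R^n$ such that $F$ is spanned by $e_1,\dots,e_j$, where
\[
e_i=\frac1{\sqrt2}\binom{a_i}{b_i},\qquad\bar e_i=\frac1{\sqrt2}\binom{a_i}{-b_i}.
\]
Hence $O(n)\times O(n)$ acts transitively on $\mathcal N_j$. This manifold is connected for $j<n$. For $j=n$ it has two components, which are exchanged by $b_n\to-b_n$.

\begin{proof}
Equation~\eqref{eq:conf} implies $\lambda_j+\lambda_{2n+1-j}=-\kappa$. So $\lambda_j\le-\kappa/2<0$ for $j>n$.

(\textbf{Part I: both flows move null planes with the same law.}) The It\^o and Stratonovich forms of the equation for $g$ differ by a multiple of $I$, which does not move planes. The planes $g_tF$ and $\tilde g_tF$ therefore have generators $b+\frac T2\Delta'$ and $b+\frac T2\Delta$. Here $b$ is the vector field induced by $\wh M_*$. The operators $\Delta'$ and $\Delta$ are sums of squares of the noise fields, and both are invariant under $O(n)\times O(n)$.

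The tangent vector that a matrix $X$ induces at $F$ has the coordinates
\[
e_l^TXe_i\quad(i\le j<l),\qquad\bar e_l^TXe_i\quad(i\le j,\ i<l).
\]
Express the noise in the bases $(a_i)$ and $(b_i)$. For $X=\dd\wh W$, these coordinates are $\frac12(\dd W_{li}\pm\dd W_{il})$. For $X=\dd\Omega$, they are $\frac12(\dd\Omega_{1,li}\pm\dd\Omega_{2,li})$. In both cases they are independent with variance $\dd t/2$.

So $\Delta$ and $\Delta'$ are elliptic with the same symbol, and their difference is an invariant vector field. The reflection $(a_i,b_i)\to(-a_i,-b_i)$ fixes $F$ and reverses each coordinate with indices $(l,i)$. An invariant vector field must therefore vanish, and $\Delta'=\Delta$.

(\textbf{Part II: growth of volumes.}) Let $v=e_1\wedge\dots\wedge e_j$, and let $P$ be the orthogonal projection onto the moving plane. For symmetric $X$,
\[
\log|\wedge^j(I+X)v|=\Tr(PX)+\tfrac12\Tr(PX^2)-\Tr(PXPX)+O(\|X\|^3).
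\]
For $X=\dd\wh W$, we have $\Tr(PX^2)=nj\,\dd t$. The matrix $PXP$ is the symmetric part of a $j\times j$ block of $\dd W$, so $\Tr(PXPX)=\frac12j(j+1)\,\dd t$. Rotations preserve volumes. Hence
\begin{align*}
\dd\log|\wedge^jg_tv|&=\Big[\Tr(P\wh M_*)+\tfrac T2j(n-j-1)-j\gamma\Big]\dd t+\sqrt T\,\Tr(P\,\dd\wh W),\\
\dd\log|\wedge^j\tilde g_tv|&=\Tr(P\wh M_*)\,\dd t .
\end{align*}
The martingale term is $o(t)$. By Part I and (B2), the time average of $\Tr(P\wh M_*)$ is the same for both flows. The vectors $v$ of this type span $\wedge^j\R^{2n}$ by (B3), so the largest of their growth rates is the top exponent. We obtain
\begin{equation}\label{eq:sums}
\Lambda_j-\tfrac T2j(n-j-1)+j\gamma=\delta_1+\dots+\delta_j=\max_\nu\int\Tr(P\wh M_*)\,\dd\nu ,
\end{equation}
where $\nu$ runs over the stationary laws of the components of $\mathcal N_j$. Taking differences in $j$ proves Eq.~\eqref{eq:spec}.

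(\textbf{Part III: positivity.}) Let $M_*\ne0$ and $n\ge3$. The matrices $\wh M$ form an irreducible module under $\mathfrak{so}(n)\oplus\mathfrak{so}(n)$, and some bracket of $\wh M_*$ with this algebra is nonzero. By (B4), $\tilde g_1$ has a density on $G$. It is also bounded, so (B3) gives $\delta_{n-1}>0$.

For $n=2$, we only need $\delta_1>0$. When $j=1$, the pair $(a_1,b_1)$ is a Brownian motion on two spheres with variance parameter $T$ and drift $\nabla(a_1^TM_*b_1)$. Its stationary density is proportional to $\exp(2a_1^TM_*b_1/T)$. The mean of $a_1^TM_*b_1$ under this density is positive, and it equals $\delta_1$.

(\textbf{Part IV: low temperature.}) Let $k\le j\le n$ and $s=s_1^*+\dots+s_k^*$. Let $F_*$ be the span of the eigenvectors of $\wh M_*$ with positive eigenvalues. It is a null $k$-plane. We work on a component of $\mathcal N_j$ in which some plane contains $F_*$. If $k<n$, every component has this property.

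As a derivation on $\wedge^j\R^{2n}$, the matrix $\wh M_*$ has top eigenvalue $s$. Let $\Pi$ project onto that eigenspace, and put $f(F)=\log|\Pi v|$. By analyticity, $f$ is finite on a dense open set. There,
\[
bf=s-\Tr(P\wh M_*)\ge c\,(1-e^{2f}),
\]
where $c>0$ is the gap below $s$. So the set $\mathcal K=\{f=0\}=\{F\supset F_*\}$ is asymptotically stable and has a dense basin. Choose a smooth $\tilde f$ that equals $f$ near $\mathcal K$. By (B2) and stationarity,
\begin{equation}\label{eq:lowT}
s-\int\Tr(P\wh M_*)\,\dd\nu=\int b\tilde f\,\dd\nu+o(T)=-\frac T2\int\Delta\tilde f\,\dd\nu+o(T).
\end{equation}

On $\mathcal K$ we have $\Delta f=-\E|(I-\Pi)\Omega v|^2$, where $\Omega$ is taken at time one and acts as a derivation. Choose the bases so that $e_1,\dots,e_k$ span $F_*$. A term of $\Omega v$ leaves the range of $\Pi$ in two situations:
\begin{itemize}
\item A factor $e_i$ with $i\le k$ is replaced by $e_l$ with $l>j$, or by $\bar e_l$ with $l\neq i$. There are $k(2n-j-1)$ such terms.
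\item A factor $e_i$ with $k<i\le j$ is replaced by $\bar e_l$ with $l\le k$. There are $k(j-k)$ such terms.
\end{itemize}
These terms are orthogonal, and each has mean square $1/2$. Thus $\Delta f=-\frac12k(2n-k-1)$ on $\mathcal K$, and Eq.~\eqref{eq:lowT} gives
\[
\int\Tr(P\wh M_*)\,\dd\nu=s-\tfrac T4k(2n-k-1)+o(T).
\]
The first two terms do not depend on $j$. By Eq.~\eqref{eq:sums}, $\delta_j=o(T)$ for $j>k$. Also $\delta_1+\dots+\delta_k\ge s-O(T)$, while Eq.~\eqref{eq:sums} gives $\delta_1+\dots+\delta_{k-1}\le s-s_k^*$. Hence $\liminf\delta_k\ge s_k^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

\begin{proof}
Since $\Tr(\wh MQ)=\|M\|^2\ge0$, the drift of $\Tr Q$ is at most a constant times $\Tr Q$. So Eq.~\eqref{eq:net} does not explode.

(\textbf{Part I: classification.}) For $u,v\in E^+$, Eq.~\eqref{eq:conf} gives $u^TJv=e^{\kappa t}(g_tu)^TJg_tv\to0$ as $t\to-\infty$. Thus $E^+$ is null. The time shifts of $Q[E^{(r)}]$ are balanced, satisfy Eq.~\eqref{eq:form}, and depend only on the past noise. Hence $\pi_r$ is stationary for Eq.~\eqref{eq:net}.

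Conversely, every stationary distribution is balanced by Eq.~\eqref{eq:balance}, so Theorem~\ref{thm:mf} applies. The rank is conserved, and we may condition on its value $r\le\min(h,r_*)$. We have $Q_0=Q[F_0]$, where $F_t=\ran Q_t=g_tF_0$. If $r=n$, then $F_0=E^+$ by dimension. If $r<n$, then by (B2) the plane $F_s$ has the unique stationary law $\nu$ on $\mathcal N_r$. It is also independent of the noise after time $s$. This determines the joint law of $F_0$ and $(g_t)_{s\le t\le0}$ for every $s<0$, and hence the law of $Q_0$. So $\pi_r$ is the only stationary distribution of rank $r$.

(\textbf{Part II: convergence.}) First let $m=r\le r_*$. The law of $F_1$ is absolutely continuous with respect to $\nu$. Draw $Q_1'$ from $\pi_r$ conditioned on having range $F_1$, and evolve it with the same noise as $Q$. The law of $Q_1'$ is absolutely continuous with respect to $\pi_r$. The stationary process is a function of the Brownian increments and is therefore mixing. It follows that $Q_t'$ converges in law to $\pi_r$.

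By absolute continuity, all forward exponents on $F_1$ are positive. So $g_{1,t}$ restricted to $F_t$ tends to zero, and Eq.~\eqref{eq:form} gives $q_t-q_t'\to0$ on $F_t$. Since $Q_t'$ is tight, $Q_t-Q_t'\to0$ in probability.

If $m>r_*$, choose $Q_0^-\preceq Q_0\preceq Q_0^+$ with $Q_0^-\succeq0$ of rank $r_*$ and $Q_0^+$ invertible. Evolve all three by Eq.~\eqref{eq:sol}, which preserves their order. Both bounds converge in law to $\pi_{r_*}$, by the first case and by Theorem~\ref{thm:mf}. Their difference therefore tends to zero in probability, and the claim follows.

(\textbf{Part III: zero teacher.}) By rotating the hidden layer, we may take $h=r$. Let $R=U^TU=V^TV$, whose eigenvalues are the nonzero singular values of $M$. For an $r\times r$ Brownian matrix $\beta$, It\^o's lemma gives
\[
\dd R=[(nT-2\gamma)R-2R^2]\,\dd t+\sqrt T\,R^{1/2}(\dd\beta+\dd\beta^T)R^{1/2}.
\]
Equip the positive definite matrices with the metric $\Tr[(R^{-1}\dd R)^2]$. Its Laplacian satisfies $\Delta_+R=\frac{r+1}2R$, and its volume is $(\det R)^{-(r+1)/2}\dd R$. The generator of $R$ is then $2T(\Delta_++\nabla\varphi\cdot\nabla)$, with
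\[
\varphi=\tfrac12(n-r-1-2\gamma/T)\log\det R-\Tr R/T .
\]
It is symmetric with respect to $(\det R)^{\lambda_r/T-1}e^{-\Tr R/T}\dd R$, where $\lambda_r=T(n/2-r)-\gamma>0$. This measure is finite, and $R$ never leaves the open cone, so the measure is stationary. Passing to eigenvalues gives Eq.~\eqref{eq:lag}.

The dynamics commutes in law with $O(n)\times O(n)$. Adding independent uniform singular vectors thus gives a stationary distribution of rank $r$, which is $\pi_r$ by Part I.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:half}}

\begin{proof}
We use Theorem~\ref{thm:spec}. For $j\le n/2$, we have $\lambda_j\ge\delta_j>0$. For $n/2<j\le n$, we have $\lambda_j\le\delta_j-T/2$. This is negative if $T>2s_1^*$. It is also negative if $j>k$ and $T$ is small, since then $\delta_j=o(T)$. Finally, $\lambda_k\ge s_k^*-o(1)>0$ for small $T$, and $\lambda_{n+1}<0$ always.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}

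The argument follows the idea of invasion rates in population dynamics \cite{SBA}. We compute the rate at which an infinitesimal $j$th mode grows in a stationary network of rank $j-1$. We then show that SGD cannot stay where this rate is positive.

\subsubsection{Keeping Track of Vanishing Modes}

For $j\le m$, let $w_j(Q)=\Tr\wedge^jQ$ and $\rho_j=\wedge^jQ/w_j(Q)$. Let $\mathcal X$ be the closure of the set of points $\xi=(Q,\rho_1,\dots,\rho_m)$ with $Q\succeq0$ of rank $m$. An invertible matrix $\phi$ acts continuously on $\mathcal X$ by
\[
Q\mapsto\phi Q\phi^T,\qquad\rho_j\mapsto e^{-c_j}(\wedge^j\phi)\rho_j(\wedge^j\phi)^T,\qquad c_j(\phi,\xi)=\log\Tr[(\wedge^j\phi)\rho_j(\wedge^j\phi)^T].
\]
On all of $\mathcal X$, this action multiplies $w_j$ by $e^{c_j}$. We set $w_0=1$ and $c_0=0$.

Write the solution of Eq.~\eqref{eq:net} as $Z_t=\Phi_tZ_0$, where
\[
\dd\Phi=(A-\wh M_t)\Phi\,\dd t+\sqrt T\,\dd\wh W\,\Phi,\qquad\Phi_0=I .
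\]
The matrix $\Phi_t$ also satisfies Eq.~\eqref{eq:conf}. We call $\xi_t=\Phi_t\xi_0$ the lifted diffusion and denote its generator by $\mathcal L$. By It\^o's lemma, $c_j(\Phi_t,\xi_0)$ has a drift $b_j(\xi_t)$ and a quadratic variation rate $a_j(\xi_t)$. These functions are continuous, with $a_j\le C$ and $|b_j|\le C(1+\Tr Q)$. Here and below, constants do not depend on $\eta$ or on the state.

\begin{lemma}\label{lem:ac}
Let $n\ge2$. The laws of $e^{\kappa/2}\Phi_1$ and $e^{\kappa/2}g_1$ are absolutely continuous with respect to Haar measure on $G$. If $j<n$ and $0\ne v\in\wedge^j\R^{2n}$, then $t^{-1}\log|\wedge^jg_tv|\to\Lambda_j$ almost surely.
\end{lemma}

\begin{proof}
Both $e^{\kappa t/2}\Phi_t$ and $e^{\kappa t/2}g_t$ solve $\dd\phi=\dd\wh Y\circ\phi$, where $Y$ is $\sqrt TW$ plus the integral of a continuous adapted drift. The matrices $\wh M$ generate the Lie algebra of $G$. The first claim thus follows from the two parts of (B4).

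The vectors that grow more slowly than $\Lambda_j$ after time one form a proper subspace, which is independent of $g_1$. By (B3), the elements of $G$ that map $v$ into it form a proper analytic subset. This subset has Haar measure zero.
\end{proof}

\begin{lemma}\label{lem:inv}
Let $1\le j\le\min(m,n)$. Let $\mu$ be stationary for the lifted diffusion, with $Q$ of rank $j-1$ almost surely. Then $\int b_j\,\dd\mu\le2\lambda_j$, with equality if $j<n$.
\end{lemma}

\begin{proof}
Start from $\mu$. By Eq.~\eqref{eq:balance}, the plane $F_t=\ran Q_t$ is null, and $F_t=g_tF_0$. By the ergodic theorem, $c_j(\Phi_t,\xi_0)/t$ converges almost surely to a variable $\chi$ with mean $\int b_j\,\dd\mu$. Likewise $c_{j-1}/t$ converges, and its limit is zero because $w_{j-1}(Q_t)$ is positive and stationary.

Let $\omega$ be a unit volume element of $F_0$. For a matrix $Q'$ of rank $m$ near $Q_0$, the eigenvalues of $\wedge^jQ'$ are products of $j$ eigenvalues of $Q'$. A product that omits one of the $j-1$ largest is at most $s_{j+1}(Q')/s_{j-1}(Q')$ times the largest product. This ratio vanishes as $Q'\to Q_0$. Hence
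\[
\rho_j=\sum_ip_i\,(\omega\wedge z_i)(\omega\wedge z_i)^T
\]
for some weights $p_i>0$ and unit vectors $z_i\perp F_0$. It follows that
\begin{equation}\label{eq:dist}
c_j-c_{j-1}=\log\sum_ip_i\dist(\Phi_tz_i,F_t)^2 .
\end{equation}

(\textbf{Part I: directions compatible with balance.}) Let $F_t^\circ=\{z:Q_tJz=0\}$. It contains $F_t$, and $\Phi_tF_0^\circ=F_t^\circ$. Take $z\in F_0^\circ\setminus F_0$. On $F_t^\circ$, the matrix $\wh M_t=Q_t-JQ_tJ$ equals $Q_t$. Therefore
\[
\frac{\dd}{\dd t}\,g_t^{-1}\Phi_tz=-g_t^{-1}Q_t\Phi_tz\in F_0 .
\]
So $\Phi_tz\in g_tz+F_t$, and
\[
\dist(\Phi_tz,F_t)=\frac{|\wedge^jg_t(\omega\wedge z)|}{|\wedge^{j-1}g_t\,\omega|}.
\]
By Lemma~\ref{lem:ac}, this grows at rate at most $\lambda_j$, and at rate exactly $\lambda_j$ if $j<n$. The argument applies to every balanced starting point of rank $j-1$.

(\textbf{Part II: upper bound.}) Put $\vartheta(\xi)=\sum_ip_iz_i^TJQJz_i$. The form $JQJ$ vanishes on $\ran Q$, so Eq.~\eqref{eq:conf} for $\Phi$ gives
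\[
\vartheta(\xi_t)=\vartheta(\xi_0)\exp(-2\kappa t-c_j+c_{j-1}).
\]
On the invariant event $\vartheta>0$, stationarity forces $\chi=-2\kappa$. This is less than $2\lambda_j$, since $\lambda_n\ge-\kappa/2$. On the event $\vartheta=0$, every $z_i$ lies in $F_0^\circ$, and Part I gives $\chi\le2\lambda_j$.

(\textbf{Part III: lower bound.}) Let $j<n$. Call a vector $z$ slow if $\limsup t^{-1}\log\dist(\Phi_tz,F_t)<\lambda_j$. The slow vectors form a random subspace that contains $F_0$. The point $\xi_0$ is independent of the future noise. By Eq.~\eqref{eq:dist}, it is thus enough to show that, for fixed $Q_0$, a fixed $z\notin F_0$ is almost surely not slow. Part I covers $z\in F_0^\circ$.

Otherwise, choose $v\in F_0$ with $v^TJz=1$, and choose $u\in F_0^\circ\setminus F_0$. The matrix $X=(uv^T-vu^T)J$ lies in the Lie algebra of $G$. It annihilates $F_0$ and satisfies $Xz\in u+F_0$ and $Xu\in F_0$. Hence $e^{sX}$ fixes $Q_0$, and $e^{sX}z\in z+su+F_0$.

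For $\phi\in e^{-\kappa/2}G$, let $p(\phi)$ be the probability that $\phi z$ is slow for the diffusion started at $\phi Q_0\phi^T$. Replacing $\phi$ by $\phi e^{sX}$ does not change this starting point. If $\phi e^{sX}z$ were slow for two values of $s$, then $\phi u$ would be slow. By Part I, this has probability zero. So for each $\phi$, we have $p(\phi e^{sX})=0$ for all but countably many $s$. Right invariance of Haar measure and Fubini's theorem give
\[
\int p(\phi)\,\dd\phi=\int\!\!\int_0^1p(\phi e^{sX})\,\dd s\,\dd\phi=0 .
\]
By the Markov property and Lemma~\ref{lem:ac}, $z$ is slow with probability $\E[p(\Phi_1)]=0$.
\end{proof}

\subsubsection{From the Diffusion to the Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Before the cap is applied, a step of SGD is $Z\mapsto(I+H)Z$, where $H=\wh{H_0}-\eta\gamma I$ and
\[
H_0=\frac\eta S\sum_{i=1}^S(M_*-M)x_ix_i^T+\sqrt{\frac{\eta T}S}\sum_{i=1}^S\epsilon_ix_i^T .
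\]
We have $\|M\|\le\Tr Q\le\eta^{-2/5}$. So, uniformly in the state,
\begin{equation}\label{eq:mom}
\|H\|\le C\sqrt\eta,\qquad\E[H]=\eta(A-\wh M),\qquad\E[H\otimes H]=\eta T\,\E[\wh W_1\otimes\wh W_1]+O(\eta^{6/5}).
\end{equation}
The cap multiplies $Z$ by a scalar $1-O(\sqrt\eta)$. For small $\eta$, SGD therefore lifts to a Feller chain $\xi_\tau$ on the compact set $\mathcal X\cap\{\Tr Q\le\eta^{-2/5}\}$.

(\textbf{Part I: infinite time at a fixed step.}) Fix a smooth $\zeta:\R\to[0,1]$ that equals one on $(-\infty,-2]$ and zero on $[-1,\infty)$. For integers $l\ge1$, put
\[
\psi_l(s)=-\int_s^\infty\zeta(u/l)\,\dd u\le0 .
\]
Let $\eta\,d_j(\xi)$ be the expected increment of $\log w_j$ in one step, and let $\eta\,d_{j,l}(\xi)$ be that of $\psi_l(\log w_j)$. Near $\{w_j=0\}$, both increments equal $c_j$. So they are bounded, and $d_j$ and $d_{j,l}$ extend continuously to the whole state space. Call a measure $\mu$ admissible if it is invariant for the chain and
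\[
\int d_{j,l}\,\dd\mu\le0\qquad\text{for all }j\le m\text{ and all }l .
\]
The set of admissible measures depends on the initialization only through $m$.

Almost surely, every limit point of the empirical distribution of $(\xi_\tau)$ is admissible. Invariance follows from the law of large numbers for martingales with bounded increments, applied to a countable dense set of continuous functions. The same law gives
\[
\eta\sum_{i<\tau}d_{j,l}(\xi_i)=\psi_l(\log w_j(Q_\tau))-\psi_l(\log w_j(Q_0))+o(\tau)\le o(\tau),
\]
because $\psi_l\le0$ and $w_j(Q_0)>0$. It also gives
\begin{equation}\label{eq:rate}
\limsup_{\tau\to\infty}\frac{\log w_j(Q_\tau)}{\eta\tau}\le\sup_{\mu\text{ admissible}}\int d_j\,\dd\mu .
\end{equation}

(\textbf{Part II: a moment bound.}) We have $\|Q\|^2=\|M\|^2+\|D\|^2$, and hence
\[
\|M\|^2+\|D\|^2\le(\Tr Q)^2\le2n(\|M\|^2+\|D\|^2).
\]
Let $\mathcal V=(\Tr Q)^2+K\|D\|^2$ for a large constant $K$. By Eq.~\eqref{eq:balance} and $\Tr(\wh MQ)=\|M\|^2$,
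\[
\mathcal{LV}\le C(\|M\|^2+\|D\|^2)-4\|M\|^3-2\kappa K\|D\|^2\le C'-c\mathcal V
\]
for some $c>0$.

After an uncapped step, $\mathcal V$ is a polynomial in $H$ whose coefficients are $O(\mathcal V)$. The cap can only decrease it. By Eq.~\eqref{eq:mom}, the expected increment of $\mathcal V$ is at most $\eta\mathcal{LV}+O(\eta^{6/5})\mathcal V$. For small $\eta$, every invariant measure of the chain therefore satisfies
\begin{equation}\label{eq:tight}
\int(\Tr Q)^2\,\dd\mu\le C .
\end{equation}

(\textbf{Part III: the limit of small steps.}) Take any sequence of admissible measures $\mu_\eta$ with $\eta\to0$. By Eq.~\eqref{eq:tight}, a subsequence converges to a probability measure $\mu$ on $\mathcal X$, and $\Tr Q$ is uniformly integrable along it.

Consider the increment of $\log w_j$, of $\psi_l(\log w_j)$, or of a smooth function $f$ with compact support. As a function of $H$ near zero, each has three derivatives that are bounded uniformly in $\xi$. By Eq.~\eqref{eq:mom}, its expectation without the cap is $\eta$ times its drift under the lifted diffusion, up to $O(\eta^{6/5})$.

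The cap acts only from states with $\Tr Q\ge\frac12\eta^{-2/5}$. By Eq.~\eqref{eq:tight}, these have measure $O(\eta^{4/5})$. It changes an increment by $O(\eta^{1/2})$, so its total contribution is $O(\eta^{13/10})$. Dividing by $\eta$ and passing to the limit, we obtain
\begin{equation}\label{eq:limits}
\int\mathcal Lf\,\dd\mu=0,\qquad\int d_j\,\dd\mu_\eta\to\int b_j\,\dd\mu,\qquad\int\big[\psi_l'(\log w_j)b_j+\tfrac12\psi_l''(\log w_j)a_j\big]\dd\mu\le0 .
\end{equation}
By (B5), $\mu$ is stationary for the lifted diffusion. As $l\to\infty$, the function $\psi_l'(\log w_j)$ tends to the indicator of $\{w_j=0\}$, and $\psi_l''$ tends to zero uniformly. Thus
\begin{equation}\label{eq:boundary}
\int_{\{w_j=0\}}b_j\,\dd\mu\le0\qquad\text{for all }j\le m .
\end{equation}

(\textbf{Part IV: selection of the rank.}) By Theorem~\ref{thm:class}, the law of $Q$ under $\mu$ is a mixture of $\pi_0,\dots,\pi_r$. Let $j-1$ be the smallest rank that has positive probability, and suppose that $j\le r$. Conditioned on the invariant set $\{w_j=0\}$, the measure $\mu$ is stationary and has rank $j-1$. Since $j<n$ and $j\le r_*$, Lemma~\ref{lem:inv} gives
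\[
\int_{\{w_j=0\}}b_j\,\dd\mu=2\lambda_j\,\mu(w_j=0)>0 .
\]
This contradicts Eq.~\eqref{eq:boundary}. Hence $Q$ has law $\pi_r$ under $\mu$. The sequence $\mu_\eta$ was arbitrary, so statement 1 follows from Part I.

If $m>r_*$, then $r+1\le\min(m,n)$. Lemma~\ref{lem:inv} and Eq.~\eqref{eq:limits} give $\limsup\int d_{r+1}\,\dd\mu_\eta\le2\lambda_{r+1}$, again for an arbitrary sequence. Since $\prod_{j\le r+1}s_j(Q)\le w_{r+1}(Q)$, statement 2 follows from Eq.~\eqref{eq:rate}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{LTE} Q. Li, C. Tai, and W. E, Stochastic modified equations and dynamics of stochastic gradient algorithms I, J. Mach. Learn. Res. \textbf{20} (2019).
\bibitem{Mandt} S. Mandt, M. D. Hoffman, and D. M. Blei, Stochastic gradient descent as approximate Bayesian inference, J. Mach. Learn. Res. \textbf{18} (2017).
\bibitem{Mori} T. Mori, L. Ziyin, K. Liu, and M. Ueda, Power-law escape rate of SGD, ICML (2022).
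\bibitem{ZLU} L. Ziyin, H. Li, and M. Ueda, Noise balance and stationary distribution of stochastic gradient descent, arXiv:2308.06671.
\bibitem{Chen} F. Chen, D. Kunin, A. Yamamura, and S. Ganguli, Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks, NeurIPS (2023).
\bibitem{Corlouer} G. Corlouer, A. Semler, A. Strang, and A. Gietelink Oldenziel, Stochastic gradient descent in the saddle-to-saddle regime of deep linear networks, arXiv:2604.06366.
\bibitem{Varre} A. Varre, M. Sagitova, and N. Flammarion, SGD vs GD: Rank deficiency in linear networks, NeurIPS (2024).
\bibitem{WJ} Z. Wang and A. Jacot, Implicit bias of SGD in $L_2$-regularized linear DNNs: One-way jumps from high to low rank, ICLR (2024).
\bibitem{TypeII} L. Ziyin, B. Li, T. Galanti, and M. Ueda, Type-II saddles and probabilistic stability of stochastic gradient descent, arXiv:2303.13093.
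\bibitem{SS} A. St\'ephanovitch and A. Stromme, Label noise improves implicit regularization in linear networks for matrix sensing, arXiv:2612.13581.
\bibitem{Fukumizu} K. Fukumizu, Effect of batch learning in multilayer neural networks, ICONIP (1998).
\bibitem{BM} A. Bodin and N. Macris, Gradient flow on extensive-rank positive semi-definite matrix denoising, arXiv:2303.09474.
\bibitem{Bougerol} P. Bougerol, Kalman filtering with random coefficients and contractions, SIAM J. Control Optim. \textbf{31}, 942 (1993).
\bibitem{Kalman} M. Bocquet, K. S. Gurumoorthy, A. Apte, A. Carrassi, C. Grudzien, and C. K. R. T. Jones, Degenerate Kalman filter error covariances and their convergence onto the unstable subspace, arXiv:1604.02578; K. S. Gurumoorthy et al., arXiv:1503.05029.
\bibitem{ZWLW} L. Ziyin, M. Wang, H. Li, and L. Wu, Parameter symmetry and noise equilibrium of stochastic gradient descent, NeurIPS (2024).
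\bibitem{Newman} C. M. Newman, The distribution of Lyapunov exponents: Exact results for random matrices, Commun. Math. Phys. \textbf{103}, 121 (1986).
\bibitem{RV} B. Rider and B. Valk\'o, Matrix Dufresne identities, arXiv:1409.1954.
\bibitem{GT} A. Grabsch and C. Texier, Wigner-Smith matrix, exponential functional of the matrix Brownian motion and matrix Dufresne identity, arXiv:2002.12077.
\bibitem{Arnold} L. Arnold, \emph{Random Dynamical Systems} (Springer, 1998).
\bibitem{FW} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed. (Springer, 2012).
\bibitem{GW} R. Goodman and N. R. Wallach, \emph{Symmetry, Representations, and Invariants} (Springer, 2009), Sec.~5.5.
\bibitem{BQ} Y. Benoist and J.-F. Quint, \emph{Random Walks on Reductive Groups} (Springer, 2016).
\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed. (Springer, 2001).
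\bibitem{Hormander} L. H\"ormander, Hypoelliptic second order differential equations, Acta Math. \textbf{119}, 147 (1967).
\bibitem{EK} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence} (Wiley, 1986).
\bibitem{SBA} S. J. Schreiber, M. Bena\"im, and K. A. S. Atchad\'e, Persistence in fluctuating environments, J. Math. Biol. \textbf{62}, 655 (2011).
\end{thebibliography}

\end{document}
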